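# The Scalar Loop Behind Davis–Wielandt Separation: What Graphical Design Can Achieve for Square MIMO LTI Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separation of Davis–Wielandt (DW) shells is the least conservative of the gain, phase and scaled relative graph tests for a two-component feedback loop. We determine what can be designed with this test when the plant and controller are real rational and $n\times n$. From every stable loop with strictly separated shells we construct a scalar controller $k(s)I$ that lies on the controller's side of every separating plane. In every scalar-weighted $\mathcal H_\infty$ criterion it does at least as well as the original controller does under the worst unitary misalignment, and it is a limit of proper rational controllers. Hence the best stability margin certified by shells is the best margin of a scalar controller. Giving up the worst case gains little: under a uniformly random real rotation, the mean margin of any controller exceeds the scalar optimum by at most $Cn^{-1/3}$, with $C$ an absolute constant. For $n=2$ we characterize the plants that admit a certified controller by a parity interlacing test. For every $n\ge3$ we solve a family of plants exactly and show that no semialgebraic test exists.

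## I. Introduction

The Nyquist plot of a single-input single-output (SISO) system is a design tool as much as a stability test. Much recent work seeks a counterpart for multi-input multi-output (MIMO) linear time-invariant (LTI) systems, in which each loop component is drawn separately and stability is read from the two pictures.

Zhang, Yang, Ringh and Qiu [1] organized these pictures around the DW shell, which goes back to [2], [3] and entered network analysis through [5]. They showed that the tests based on gain, phase, numerical range and the rotated scaled relative graph ($\theta$-SRG) all imply separation of shells. Extending [4], they also showed that separation is equivalent to nonsingularity of the loop under every unitary change of the coordinates of one component. Later work gives necessary and sufficient conditions for graphically described uncertainty [6], treats cyclic and cactus networks [7], and applies the tests to power systems [8]. Converse results for gain and phase multipliers appear in [9]. The loss of directional information as a source of conservatism is studied in [10].

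These works analyze given loops. The design question is different: *which plants can be stabilized, and with what margin, by a controller that passes the test?* The unknowns are a transfer matrix of arbitrary order and a separating plane at each frequency, and the problem is not convex. One might expect a multivariable controller, with a shell shaped to fit that of the plant, to outperform scalar controllers. One might also expect much better results if a few bad orientations are tolerated. Both expectations are false, the second in the limit of many channels.

For square real rational plants and controllers, our results are as follows.

- **Exact reduction.** Every stable loop with strictly separated shells has an explicit SISO loop attached to it, which we call its phantom. The phantom satisfies all separating inequalities at once. Its controller matches the worst-orientation performance in all scalar-weighted criteria at once (Theorem III.1). A scalar loop transformation then reduces the certificate to the small gain condition (Corollary 2).
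- **Typical orientations.** For $n\ge 3$, under a random real or complex rotation, every controller has mean margin at most the scalar optimum plus $Cn^{-1/3}$. Exceeding this bound by $t$ has probability at most $e^{-(n-2)t^2/24}$. The constant does not depend on the plant, the controller or their orders (Theorem IV.1).
- **Certifiable plants.** A plant admits a certified controller exactly when its characteristic binary form represents a unit of $\mathcal{RH}_\infty$. For $n=2$ this is decided by a nondegeneracy condition and a parity condition (Theorem V.1). For $n\ge3$, hyperbolic length is a further obstruction, and the certifiable plants do not form a semialgebraic set (Theorem V.2 and Corollary 4).

To our knowledge these results are new, but several ingredients are not. Planes between shells are quadratic separators in the sense of [11]. The $J$-spectral factorization of multipliers is standard [12] and is applied to scaled graphs in [13]. Once a factorized scalar multiplier is given, a scalar controller is easy to find. Here no factorization is assumed, and one controller serves all multipliers. The construction uses the inertia argument of [14] and Uhlmann's formula [15]. The invariance identity behind Theorem IV.1 is the one used for sums of randomly rotated matrices in [16], [17]. Theorem V.1 contains the SISO parity interlacing theorem [18] and the two-plant case of [19]. Section V-C uses the interpolation method of [22], and its negative conclusions parallel those for three SISO plants [20], [21].

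Section II formulates the problem and Section III constructs the phantom. Section IV treats random orientations, Section V studies certifiable plants, and Section VI concludes. Two longer proofs are in the appendices.

*Notation.* Let $\mathbb K=\overline{\mathbb C}_+\cup\{\infty\}$. The real rational functions form $\mathcal R$, and those without poles in $\mathbb K$ form $\mathcal{RH}_\infty$. The variable $\zeta=(1-s)/(1+s)$ identifies $\mathbb K$ with the closed unit disc and $[0,\infty]$ with $[-1,1]$. Let $\mathcal A$ be the ring of functions of $\zeta$ that are holomorphic near the closed disc and real on $[-1,1]$. Their Taylor polynomials lie in $\mathcal{RH}_\infty$ and converge uniformly on $\mathbb K$. A unit of either ring is an element with no zero in $\mathbb K$.

The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\mathrm{co}$ is the convex hull. We identify $\mathbb C^{2n}$ with $\mathbb C^2\otimes\mathbb C^n$. For a matrix with $n\times n$ blocks $X_{ij}$, $i,j\in\{1,2\}$, put
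$$\tau(X)=\tfrac1n[\operatorname{tr}X_{ij}]\in\mathbb C^{2\times2}.$$
This map is contractive, preserves positive definiteness, and satisfies $\tau((W_1\otimes I)X(W_2\otimes I))=W_1\tau(X)W_2$.

## II. Graphical Certificates and the Synthesis Problem

### A. Stability and margin

Let $G,H\in\mathcal R^{n\times n}$ have right coprime factorizations $N_GD_G^{-1}$ and $N_HD_H^{-1}$ over $\mathcal{RH}_\infty$. For $s\in\mathbb K$, the graph of the plant and the inverse graph of the controller are
$$\mathcal S(s)=\operatorname{ran}\begin{bmatrix}D_G(s)\\N_G(s)\end{bmatrix},\qquad \mathcal T(s)=\operatorname{ran}\begin{bmatrix}N_H(s)\\D_H(s)\end{bmatrix}.$$
The positive feedback loop $G\#H$ is stable if and only if $\mathcal S(s)\cap\mathcal T(s)=\{0\}$ on $\mathbb K$. In that case the closed-loop map
$$P(G,H)=\begin{bmatrix}I\\G\end{bmatrix}(I-HG)^{-1}\begin{bmatrix}I&-H\end{bmatrix}$$
is, at each $s$, the projection onto $\mathcal S(s)$ along $\mathcal T(s)$.

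The generalized stability margin [23] is $b(G,H)=1/\|P(G,H)\|_\infty$ for a stable loop and $0$ otherwise. A nontrivial projection and its complement both have norm $1/\sin\vartheta$, where $\vartheta$ is the least angle between range and kernel. With the maximum principle, this gives in all cases
$$b(G,H)=\min_{s\in\mathbb K}\ \min_{y\in\mathcal T(s),\ \|y\|=1}\operatorname{dist}(y,\mathcal S(s)).\tag{1}$$

For unitary $U$, the rotated controller $H_U=UHU^{\mathsf H}$ has inverse graph $(I_2\otimes U)\mathcal T$. The same definitions apply to it even when its coefficients are complex.

### B. Shells as sets of Gram matrices

For $\xi=[u;y]\in\mathbb C^2\otimes\mathbb C^m$, let $\Xi$ be the $2\times m$ matrix with rows $u^{\mathsf T},y^{\mathsf T}$, and put $\varrho(\xi)=\Xi\Xi^{\mathsf H}$. Then $\xi^{\mathsf H}(\Pi\otimes I)\xi=\operatorname{tr}(\Pi\varrho(\xi))$. For a unit vector,
$$\varrho(\xi)=\frac12\begin{bmatrix}1-h&\bar w\\w&1+h\end{bmatrix},\qquad w=2u^{\mathsf H}y,\quad h=\|y\|^2-\|u\|^2 .$$
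Since $(w,h)$ is the point that [1] assigns to $\xi$, we may write
$$\mathbf{DW}(\mathcal S)=\{\varrho(\xi):\xi\in\mathcal S,\ \|\xi\|=1\}.$$

A *separator* of $(\mathcal S,\mathcal T)$ is a Hermitian $2\times2$ matrix $\Pi$ such that $\Pi\otimes I$ is positive definite on $\mathcal S$ and negative definite on $\mathcal T$. It describes a plane that strictly separates the two shells.

**Lemma 1** ([1, Lem. 2, Thm. V.1, Prop. 3, Cor. 2]). *Let $\mathcal S,\mathcal T$ be $n$-dimensional subspaces of $\mathbb C^{2n}$. Their shells are compact. They are convex if $n\ne2$, and are possibly degenerate ellipsoid surfaces if $n=2$. The following are equivalent:*

1. *the shells are disjoint;*
2. *$\mathcal S\cap(I_2\otimes U)\mathcal T=\{0\}$ for all unitary $U$;*
3. *a separator exists;*
4. *the $\theta$-SRGs are disjoint for some $\theta$.*

In particular, a shell always contains the boundary of its convex hull, taken in the three-dimensional space of Hermitian matrices of trace one.

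### C. Certified loops

**Definition 1.** The loop $G\#H$ is *certified* if $\mathbf{DW}(\mathcal S(s))\cap\mathbf{DW}(\mathcal T(s))=\emptyset$ for all $s\in\mathbb K$. The plant $G$ is *certifiable* if $G\#H$ is certified for some $H\in\mathcal R^{n\times n}$.

This is the hypothesis of [1, Thm. VI.1]. It also covers tests made on the imaginary axis only.

**Lemma 2.** *The following are equivalent:*

1. *$G\#H$ is certified;*
2. *$G\#H_U$ is stable for every unitary $U$;*
3. *$G\#H$ is stable, and the shells are disjoint on $\mathbf i\mathbb R\cup\{\infty\}$.*

*Proof.* Lemma 1 gives $1\Leftrightarrow2\Rightarrow3$. Under 3), the function $\det\begin{bmatrix}D_G&UN_H\\N_G&UD_H\end{bmatrix}$ has no zero on the boundary of $\mathbb K$ for any $U$. The unitary group is connected, so the number of interior zeros does not depend on $U$. This number is zero at $U=I$. ∎

The weak separation of [1, Prop. 4] involves the relative orientation through rank conditions. When it is used at points of the imaginary axis, it falls outside Definition 1.

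We define the *graphical margin* of a loop and the *scalar optimum* of a plant by
$$b_{\rm DW}(G,H)=\min_{U\in\mathrm U(n)}b(G,H_U),\qquad b_{\rm sc}(G)=\sup_{k\in\mathcal R}b(G,kI).$$

To see that $b_{\rm DW}$ can be read from the shells, take $\xi_1,\xi_2\in\mathbb C^2\otimes\mathbb C^m$ and put $R_i=\varrho(\xi_i)$. The maximum of $|\xi_1^{\mathsf H}(I_2\otimes U)\xi_2|$ over unitary $U$ is the nuclear norm of $\Xi_1^{\mathsf H}\Xi_2$. The nonzero squared singular values of that matrix are the nonzero eigenvalues of $R_1R_2$. This gives Uhlmann's formula [15],
$$\max_U|\xi_1^{\mathsf H}(I_2\otimes U)\xi_2|^2=\operatorname{tr}(R_1R_2)+2\sqrt{\det R_1\det R_2}.\tag{2}$$
Lift each shell point $(w,h)$ to the point $(w,h,\sqrt{1-|w|^2-h^2})$ of the unit 3-sphere. By (1) and (2), $b_{\rm DW}(G,H)$ is half the least Euclidean distance between the two lifted shells, minimized over $s\in\mathbb K$. For $n=1$ this is the chordal distance on the Riemann sphere.

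## III. The Scalar Phantom of a Certified Loop

### A. Construction

The phantom is obtained by diagonalizing the partial trace of the closed-loop map.

**Lemma 3.** *Let $X\in\mathcal A^{2n\times2n}$ have trace $n$. Suppose that $M=\tau(2X-I)$ has no eigenvalue on $\mathbf i\mathbb R$ at any point of $\mathbb K$.*

1. *There are $\mu\in\mathcal A$ with $\operatorname{Re}\mu>0$ on $\mathbb K$, and $V=[v_+\ v_-]\in GL_2(\mathcal A)$, such that $Mv_\pm=\pm\mu v_\pm$.*
2. *Suppose also that $\mathcal S(s)\cap(v_-(s)\otimes\mathbb C^n)=\{0\}$ on $\mathbb K$. Let $P_0$ be the projection onto $\mathcal S$ along $v_-\otimes\mathbb C^n$. Then there are proper $k_j\in\mathcal R$ that stabilize $G$ and satisfy $\|P(G,k_jI)-P_0\|_\infty\to0$.*

*Proof.* Since $\operatorname{tr}M=0$, we have $M^2=-(\det M)I$, and $-\det M$ avoids $(-\infty,0]$. Let $\mu$ be its principal square root. Then $E=\frac12(I+M/\mu)\in\mathcal A^{2\times2}$ is an idempotent of rank one.

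Following Kato [24, Sec. II.4.2], solve $V'=(E'E-EE')V$ in the variable $\zeta$, starting from a real matrix $V(0)$ that diagonalizes $E(0)$ to $\operatorname{diag}(1,0)$. The solution lies in $GL_2(\mathcal A)$. The identities $E'=E'E+EE'$ and $EE'E=0$ give $(V^{-1}EV)'=0$. This proves 1).

For 2), approximate $v_-$ uniformly by real polynomial vectors $[x_1;x_2]$ with $x_2\neq0$ at $s=\infty$, and take $k_j=x_1/x_2$. The inverse graph of $k_jI$ is $[x_1;x_2]\otimes\mathbb C^n$. Transversality and convergence of the projections follow from compactness of $\mathbb K$. ∎

We call $V$ the *phantom* of $X$. Its columns span the graph of a SISO plant and the inverse graph of a SISO controller. Invertibility of $V$ says that this SISO loop is stable.

### B. The phantom inherits every certificate

**Theorem III.1 (Scalar reduction).** *Let $G,H\in\mathcal R^{n\times n}$, and let $G\#H$ be certified. Then $P(G,H)$ has a phantom $V=[v_+\ v_-]$, and the following hold at every $s\in\mathbb K$.*

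1. *Every separator $\Pi$ of $(\mathcal S(s),\mathcal T(s))$ satisfies $v_+^{\mathsf H}\Pi v_+>0>v_-^{\mathsf H}\Pi v_-$.*
2. *The projection $P_0$ of Lemma 3 exists, and for all $W_1,W_2\in\mathbb C^{2\times2}$,*
$$\|(W_1\otimes I)P_0(W_2\otimes I)\|\le\max_{U\in\mathrm U(n)}\|(W_1\otimes I)P(G,H_U)(W_2\otimes I)\|.\tag{3}$$

*Proof.* Fix $s$ and a separator $\Pi$, and put $J=2P(G,H)-I$. Write a nonzero vector as $x+y$ with $x\in\mathcal S$ and $y\in\mathcal T$. Then $J(x+y)=x-y$, and
$$\operatorname{Re}\,(x+y)^{\mathsf H}(\Pi\otimes I)(x-y)=x^{\mathsf H}(\Pi\otimes I)x-y^{\mathsf H}(\Pi\otimes I)y>0 .$$
Thus $(\Pi\otimes I)J+J^{\mathsf H}(\Pi\otimes I)\succ0$. Applying $\tau$ gives $\Pi M+M^{\mathsf H}\Pi\succ0$, where $M=\tau(J)$. If $Mv=\lambda v$ with $v\ne0$, it follows that
$$(\operatorname{Re}\lambda)\,v^{\mathsf H}\Pi v>0 .$$
Hence $M$ has no imaginary eigenvalue, Lemma 3 applies, and 1) holds. The form $\Pi\otimes I$ is negative definite on $v_-\otimes\mathbb C^n$, so $P_0$ exists.

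We prove (3) in three steps. By continuity we may assume that $W_1,W_2$ are invertible. Let $\gamma$ be the right side of (3). Let $C_{\mathcal S}$ and $C_{\mathcal T}$ be the closed convex cones of Hermitian matrices generated by the two shells. They meet only at $0$. By Lemma 1, each boundary point of $C_{\mathcal S}$ is $\varrho(x)$ for some $x\in\mathcal S$, and likewise for $\mathcal T$.

*Step 1: there is $Z\in C_{\mathcal S}$ with $v_-v_-^{\mathsf H}+Z\in C_{\mathcal T}$.* The cone $C_{\mathcal T}-C_{\mathcal S}$ is closed, because it is generated by a compact convex set on which $\operatorname{tr}(\Pi\,\cdot)$ is negative. Suppose that it does not contain $v_-v_-^{\mathsf H}$. Then some Hermitian $\Pi'$ is nonpositive on this cone and has $v_-^{\mathsf H}\Pi'v_->0$. For small $\epsilon>0$, the separator $\Pi'+\epsilon\Pi$ contradicts 1).

*Step 2: an inequality on the cones.* For $R=\varrho(x)$ and $R'=\varrho(y)$, with $x,y\in\mathbb C^2\otimes\mathbb C^m$, put
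$$f(R)=\|(W_1\otimes I)x\|^2,\qquad d(R,R')=\min_{U\in\mathrm U(m)}\|(W_2^{-1}\otimes I)(x+(I_2\otimes U)y)\|^2 .$$
The function $f$ is linear. By (2), $d$ is a continuous function of $(R,R')$ that does not depend on $m$ or on the choice of $x,y$. It is homogeneous of degree one and vanishes only when $R=R'$. Appending $\xi$ to $x$ and $-\xi$ to $y$ in extra channels shows that
$$d(R+Z',R'+Z')\le d(R,R')\qquad\text{for all }Z'\succeq0.\tag{4}$$

The ratio $d(R,R')/f(R)$ attains a positive minimum over $R\in C_{\mathcal S}\setminus\{0\}$ and $R'\in C_{\mathcal T}$. Indeed, the set of such $R$ with $f(R)=1$ is compact, and $d$ grows without bound with $R'$.

If a minimizing $R$ were interior to $C_{\mathcal S}$, we could add a small nonzero $Z'\in C_{\mathcal T}$ to both arguments. By (4), this would lower the ratio. If $R'$ were interior to $C_{\mathcal T}$, a small nonzero $Z'\in C_{\mathcal S}$ would do the same. So both lie on the boundaries, and they are Gram matrices of vectors in $\mathcal S$ and $\mathcal T$. The minimum is therefore $\gamma^{-2}$, which gives
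$$f(R)\le\gamma^2d(R,R')\qquad\text{on }C_{\mathcal S}\times C_{\mathcal T}.\tag{5}$$

*Step 3.* Let $x\in\mathcal S$ and $y\in v_-\otimes\mathbb C^n$. Put $R=\varrho(x)$, and write $\varrho(y)=\lambda v_-v_-^{\mathsf H}$ with $\lambda\ge0$. Step 1, (5) and (4) give
$$f(R)\le f(R+\lambda Z)\le\gamma^2d(R+\lambda Z,\varrho(y)+\lambda Z)\le\gamma^2\|(W_2^{-1}\otimes I)(x+y)\|^2 .$$
Since $P_0(x+y)=x$, this is (3). ∎

**Corollary 1.** *For every $G\in\mathcal R^{n\times n}$,*
$$\sup_{H\in\mathcal R^{n\times n}}b_{\rm DW}(G,H)=b_{\rm sc}(G).$$
*In particular, $G$ is certifiable if and only if some proper scalar controller stabilizes it.*

*Proof.* A scalar controller is unchanged by rotation, which gives "$\ge$". If $b_{\rm DW}(G,H)>0$, the loop is certified. Apply (3) with $W_1=W_2=I$, and then Lemma 3. ∎

**Remark III.1.** The weights in (3) may depend on frequency, and the phantom does not depend on them. One scalar controller therefore serves any collection of scalar-weighted sensitivity, control effort and robustness specifications. For a stable plant, where $H=0$ is already certified, this limit on performance is the main content of the theorem.

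### C. A normal form

**Corollary 2.** *The loop $G\#H$ is certified if and only if there is $\Psi\in GL_2(\mathcal{RH}_\infty)$ with the following property. The subspaces $(\Psi\otimes I)\mathcal S$ and $(\Psi\otimes I)\mathcal T$ are, respectively, the graph and the inverse graph of two systems in $\mathcal{RH}_\infty^{n\times n}$ of norm less than one.*

*Proof.* Given $\Psi$, the matrix $\Psi^{\mathsf H}\operatorname{diag}(1,-1)\Psi$ is a separator at each point of $\mathbb K$.

Conversely, the separators at a point form an open convex set, and each remains a separator at nearby points. A partition of unity gives a continuous separator $\Pi$ on the circle $|\zeta|=1$. Average it with $\overline{\Pi(\bar\zeta)}$ and take a Fejér mean. This makes it real rational and Hermitian on the circle.

By Theorem III.1, a close polynomial approximant $\tilde V\in GL_2(\mathcal{RH}_\infty)$ of $V$ makes the diagonal entries of $\tilde V^{\mathsf H}\Pi\tilde V$ positive and negative, respectively, on the circle. By [12, Lem. 4], a real rational Hermitian multiplier with these signs equals $\Phi^{\mathsf H}\operatorname{diag}(1,-1)\Phi$ on the circle for some $\Phi\in GL_2(\mathcal{RH}_\infty)$.

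Put $\Psi=\Phi\tilde V^{-1}$, and let $[D_1;N_1]$ and $[N_2;D_2]$ be the transformed basis matrices of $\mathcal S$ and $\mathcal T$. On the circle, $D_i$ is invertible and $\|N_iD_i^{-1}\|<1$. Hence
$$\det\begin{bmatrix}D_1&tN_2\\tN_1&D_2\end{bmatrix}$$
has no zero on the circle for $0\le t\le1$. At $t=1$ it has no zero in $\mathbb K$, by stability. The same then holds at $t=0$, so both $N_iD_i^{-1}$ are stable. ∎

## IV. Typical Orientations

Corollary 1 concerns the worst complex rotation. A designer might care only about real rotations, and might accept failure for some or even most of them. With many channels this gains almost nothing.

**Theorem IV.1 (Random orientation).** *There is an absolute constant $C$ with the following property. Let $n\ge3$ and $G,H\in\mathcal R^{n\times n}$. Let $U$ be Haar distributed on $\mathrm{SO}(n)$ or on $\mathrm U(n)$. Then*
$$\beta:=\mathbb E\,b(G,H_U)\le b_{\rm sc}(G)+Cn^{-1/3},\tag{6}$$
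*and, for all $t>0$,*
$$\mathbb P\{b(G,H_U)\ge b_{\rm sc}(G)+Cn^{-1/3}+t\}\le e^{-(n-2)t^2/24}.\tag{7}$$
*Moreover, suppose that $\beta\ge Cn^{-1/3}$. Then there is a probability measure $\nu$ on $\{U:b(G,H_U)\ge\beta/2\}$ such that the mean closed loop $\bar P=\int P(G,H_U)\,d\nu$ has a phantom. Its projection $P_0$ exists and satisfies*
$$\|P_0-\bar P\|_\infty\le \frac{C}{n\beta^4}.\tag{8}$$

*Proof.* See Appendix A. ∎

By (8), a randomly rotated MIMO controller acts in the mean like a scalar controller. This is a control counterpart of the subordination phenomenon in [16], [17]. No assumption is made on open-loop stability, order, gain or normality.

**Remark IV.1.** Corollary 1 and (6) give
$$\sup_Hb_{\rm DW}(G,H)\le\sup_H\min_{U\in\mathrm{SO}(n)}b(G,H_U)\le\sup_H\mathbb E\,b(G,H_U)\le\sup_Hb_{\rm DW}(G,H)+Cn^{-1/3},$$
where the mean is over $\mathrm{SO}(n)$. Design by DW separation is therefore optimal, up to $O(n^{-1/3})$, among all designs that do not use the relative orientation of the two components. This holds even if the other designs are judged by their average margin. We have not optimized $C$ and do not claim that the exponent is sharp.

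## V. Which Plants Can Be Certified?

### A. The characteristic form

For $x=[x_1;x_2]$, define the binary form
$$q(x)=\det(x_2D_G-x_1N_G),$$
which has degree $n$ and coefficients in $\mathcal{RH}_\infty$. Its roots $x_2/x_1$ are the eigenvalues of $G(s)$. It vanishes exactly when $x=0$ or $x\otimes\mathbb C^n$ meets $\mathcal S(s)$ nontrivially. Corollary 1 and polynomial approximation give the following criterion.

**Corollary 3.** *A plant $G\in\mathcal R^{n\times n}$ is certifiable if and only if $q(x)$ is a unit for some $x\in\mathcal A^2$. Equivalently, this holds for some $x\in\mathcal{RH}_\infty^2$.*

For $n=1$ this is the Bézout identity, which is always solvable. For diagonal $G$ it asks for simultaneous stabilization of the diagonal entries.

**Remark V.1.** Eigenloci can be poor indicators of robustness [1, Ex. 2]. Yet the form $q$, which records the eigenloci and the open-loop poles, decides whether any certificate exists. Replacing $G$ by $FGF^{-1}$, with $F\in GL_n(\mathcal{RH}_\infty)$, multiplies $q$ by a unit. Such similarity weights therefore make no additional plant certifiable.

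### B. Two channels

For $n=2$, write $q(x)=x^{\mathsf T}Qx$, where
$$Q=\begin{bmatrix}\det N_G&-\frac12\operatorname{tr}(\operatorname{adj}(D_G)N_G)\\-\frac12\operatorname{tr}(\operatorname{adj}(D_G)N_G)&\det D_G\end{bmatrix}.$$

**Theorem V.1 (Parity interlacing for shells).** *A plant $G\in\mathcal R^{2\times2}$ is certifiable if and only if both of the following hold:*

1. *$Q(s)\ne0$ for every $s\in\mathbb K$;*
2. *there are no points $\sigma_1,\sigma_2\in[0,\infty]$ with $Q(\sigma_1)\succeq0$ and $Q(\sigma_2)\preceq0$.*

*Proof.* See Appendix B. ∎

At a real point $\sigma$ that is not a pole, $Q(\sigma)$ is semidefinite exactly when the eigenvalues of $G(\sigma)$ are repeated or nonreal. Its sign is then that of $\det D_G(\sigma)$. Suppose that $Q$ is indefinite at every pole in $[0,\infty]$. Then 2) says that *between any two points of $[0,\infty]$ at which $G$ has repeated or nonreal eigenvalues, there is an even number of poles*, counted with multiplicity. For $G=\operatorname{diag}(g,0)$, the theorem is the strong stabilization criterion of [18].

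**Example 1.** Let $G(s)=\frac1{s-1}\operatorname{diag}(1,-1)$. The static controller $\operatorname{diag}(-2,2)$ stabilizes it. Here
$$Q(s)=(s+1)^{-2}\operatorname{diag}(-1,(s-1)^2),$$
so $Q(1)\preceq0$ and $Q(\infty)\succeq0$. No real rational controller, of any order, forms a certified loop with this plant.

### C. Three or more channels

Consider the plants
$$G(s)=\frac{s-z}{s-p}\,L,\qquad p,z>0,\quad p\ne z,\quad L\in GL_n(\mathbb R).\tag{9}$$
Each is stabilized by $\kappa L^{-1}$ for any $\kappa$ strictly between $1$ and $p/z$.

Suppose that $L$ has at least three distinct eigenvalues. Their complement $\Omega$ in the Riemann sphere carries a complete conformal metric of curvature $-1$. Let $\ell$ be the smaller of the lengths, in this metric, of the two real half-lines from $0$ to $\infty$. A half-line that contains an eigenvalue is assigned infinite length.

**Theorem V.2.** *If $L$ has at least three distinct eigenvalues, then the plant (9) is certifiable if and only if $|\log(p/z)|>\ell$.*

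*Proof.* Put $g_1=(s-z)/(s+1)$ and $g_2=(s-p)/(s+1)$. Then $q(x)=\prod_j(x_2g_2-\lambda_jx_1g_1)$, where the $\lambda_j$ are the eigenvalues of $L$. If $q(x)$ is a unit, then $f=x_2g_2/(x_1g_1)$ is a real meromorphic function near $\mathbb K$ with
$$f(\mathbb K)\subset\Omega,\qquad f(p)=0,\qquad f(z)=\infty .\tag{10}$$
Conversely, suppose that such an $f$ satisfies (10). Write $f=f_1/f_2$ with $f_1,f_2\in\mathcal A$ having no common zero in $\mathbb K$. Then $x=[f_2/g_1;\,f_1/g_2]$ lies in $\mathcal A^2$, and $q(x)$ is a unit.

The real segment between $p$ and $z$ has hyperbolic length $|\log(p/z)|$ in $\mathbb C_+$. Under (10), its image contains one of the two half-lines. Since $f(\mathbb K)$ is compact, $f$ is not a covering of $\Omega$. The Schwarz–Pick lemma therefore gives $|\log(p/z)|>\ell$.

For the converse, let $\varphi$ be a universal covering of $\Omega$ by the unit disc, with $\varphi(0)=0$ and $\varphi'(0)$ real. By uniqueness, $\varphi$ commutes with conjugation. It is a local isometry, so it maps $(-1,1)$ along the extended real line at unit speed. Hence $\varphi(t)=\infty$ for some real $t$ at hyperbolic distance $\ell$ from $0$.

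Let $\psi(s)=(s-p)/(s+p)$. If $|\log(p/z)|>\ell$, then $|t|<|\psi(z)|$. The function $f=\varphi(t\psi/\psi(z))$ then satisfies (10). ∎

**Corollary 4.** *Let $n\ge3$.*

1. *If $L$ is a real matrix with characteristic polynomial $\lambda^n+1$, then (9) is certifiable if and only if*
$$\frac{|p-z|}{p+z}>\cos\frac\pi n .$$
2. *The set of parameters $(p,z,L)$ for which (9) is certifiable is not semialgebraic.*

*Proof.* 1) Map the hyperbolic triangle with angles $\pi/n,\pi/2,0$ conformally onto the circular sector with corresponding vertices $0,1,e^{\mathbf i\pi/n}$. Repeated reflection extends this map to the universal covering of $\Omega$. The segment $[0,1]$ therefore has the length $l$ of the finite side of the triangle, and $\cosh l=1/\sin(\pi/n)$.

The positive half-line has length $2l$. The negative half-line has the same length for even $n$ and infinite length for odd $n$. Thus $\tanh(\ell/2)=\cos(\pi/n)$. Finally, $\tanh(\frac12|\log(p/z)|)=|p-z|/(p+z)$.

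2) Take $L=\operatorname{diag}(-\epsilon,-1/\epsilon,-1,\dots,-1)$ with $0<\epsilon<1$. The map
$$w\mapsto\frac{w+\epsilon}{(1+\epsilon)(w+1)}$$
sends $\Omega$ onto $\mathbb C\setminus\{0,1\}$. It sends the positive half-line onto $[r,1-r]$, where $r=\epsilon/(1+\epsilon)$.

The modular function $\lambda$ covers $\mathbb C\setminus\{0,1\}$ and maps the positive imaginary axis onto $(0,1)$. It satisfies $\lambda(\mathbf i/y)=1-\lambda(\mathbf iy)$, and $\lambda(\mathbf iy)\sim16e^{-\pi y}$ as $y\to\infty$. Hence $\ell=2\log y$, where $\lambda(\mathbf iy)=r$.

For $z=1<p$, the threshold value of $p$ is therefore
$$e^\ell\sim\pi^{-2}\log^2(1/\epsilon)\qquad(\epsilon\to0).$$
A semialgebraic function that tends to infinity as $\epsilon\to0$ grows like a negative power of $\epsilon$. So this threshold is not semialgebraic. ∎

**Example 2.** In Corollary 4-1), let $L$ be the cyclic shift with one sign reversed, and fix $p\ne z$. Since $L$ is orthogonal, the controller $\kappa L^{\mathsf T}$ achieves a positive margin that does not depend on $n$. For large $n$, however, $b_{\rm sc}(G)=0$. No controller is then certified, and by Theorem IV.1 every controller has mean margin at most $Cn^{-1/3}$ under a random rotation.

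## VI. Conclusions

For two-component loops of square real rational systems, synthesis by strict DW separation is scalar synthesis. The two have the same feasible plants and the same optimal margin. With many channels, the scalar optimum also bounds the typical margin of every controller, up to $O(n^{-1/3})$. A substantially better design must use the relative orientation of plant and controller, for example by a precompensator chosen before the shells are drawn.

We have not bounded the order of the rational scalar controllers, and the sharp rate in Theorem IV.1 remains open.

## Appendix A: Proof of Theorem IV.1

We use concentration on the two groups [25, Thm. 5.17]. If a real function $f$ is $\Lambda$-Lipschitz for the Frobenius norm, then
$$\mathbb P\{f\ge\mathbb Ef+t\}\le e^{-(n-2)t^2/(24\Lambda^2)}.\tag{11}$$
Consequently $\mathbb E|f-\mathbb Ef|\le c_0\Lambda/\sqrt n$. All constants $c_i$ below are absolute.

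Write $b(U)=b(G,H_U)$. By (1),
$$|b(U)-b(U')|\le\|U-U'\|.$$
Thus (7) follows from (6) and (11).

Let $K$ be a large absolute constant. If $\beta<Kn^{-1/3}$, then (6) holds for every $C\ge K$. We therefore assume $\beta\ge Kn^{-1/3}$.

*Step 1: a mean over stable loops.* For $K$ large enough, (11) gives
$$\mathbb P\{b\le7\beta/8\}\le e^{-(n-2)\beta^2/1536}\le n^{-2}.\tag{12}$$
Let $\chi(U)$ be $0$ when $b(U)\le\beta/2$, be $1$ when $b(U)\ge3\beta/4$, and be affine in $b(U)$ in between. It is $4/\beta$-Lipschitz for the spectral norm, and $\mathbb E\chi\ge1/2$. Put $d\nu=\chi\,dU/\mathbb E\chi$.

Write $P_U=P(G,H_U)$ and $P_U^c=I-P_U$. On the compact set $\{b\ge\beta/2\}$, both have norm at most $2/\beta$ on $\mathbb K$, and they are holomorphic on a common neighborhood of $\mathbb K$.

The mean $\bar P=\int P_U\,d\nu$ lies in $\mathcal A^{2n\times2n}$. For $\mathrm U(n)$, it is real because $\nu$ is invariant under complex conjugation. It has trace $n$, and $\bar Px=x$ for $x\in\mathcal S$.

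Fix $s\in\mathbb K$ for the estimates below. Put $Z_U=\tau(P_U^c)$ and $\bar Z=\int Z_U\,d\nu=I-\tau(\bar P)$.

*Step 2: the partial trace concentrates.* For two stable loops we have $P_{U'}P_U=P_U$. Also, $I_2\otimes U'U^{\mathsf H}$ maps the range of $P_U^c$ onto the kernel of $P_{U'}$. Hence
$$P_{U'}-P_U=P_{U'}\,(I-I_2\otimes U'U^{\mathsf H})\,P_U^c .\tag{13}$$
Each entry of $\tau(X)$ has modulus at most $\|X\|_F/\sqrt n$. By (13), the entries of $Z_U$ are $6\beta^{-2}n^{-1/2}$-Lipschitz on $\{b\ge\beta/2\}$ for the Frobenius norm.

Extend their real and imaginary parts to the whole group with the same Lipschitz constant, and apply (11). Since $d\nu\le2\,dU$, we obtain
$$\int\|Z_U-\bar Z\|\,d\nu\le\frac{c_1}{n\beta^2}.\tag{14}$$

*Step 3: an invariance identity.* Let $Y$ be real and skew-symmetric with $\|Y\|\le1$. Put $U_t=e^{tY}U$ for $|t|\le\beta/8$. Invariance of Haar measure gives
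$$0=\mathbb E[\chi(U)(P_{U_t}-P_U)]+\mathbb E[(\chi(U_t)-\chi(U))P_{U_t}].$$
In each term, $b(U_t)\ge\beta/4$ wherever the scalar factor is nonzero. The second scalar factor has modulus at most $4|t|/\beta$ and vanishes unless $b(U)\le7\beta/8$. By (12), the second term has norm at most $16|t|/(n\beta)^2$.

Divide by $t$, use (13), and let $t\to0$. This gives
$$\Big\|\int P_U(I_2\otimes Y)P_U^c\,d\nu\Big\|\le\frac{32}{n^2\beta^2}.\tag{15}$$

Let $e_{ij}$ be the matrix units. Take $Y=e_{ij}-e_{ji}$ in (15), multiply on the right by $I_2\otimes e_{ji}$, sum over $i,j$, and divide by $n$. For every $n\times n$ matrix $A$,
$$\sum_{i,j}(e_{ij}-e_{ji})Ae_{ji}=(\operatorname{tr}A)I-A^{\mathsf T}.$$
We therefore obtain
$$\Big\|\int P_U\Big(Z_U\otimes I-\tfrac1n(P_U^c)^\Gamma\Big)d\nu\Big\|\le\frac{32}{n\beta^2},$$
where $\Gamma$ transposes each of the four blocks.

Since $\|X^\Gamma\|\le2\|X\|$, the term containing $\Gamma$ contributes at most $8/(n\beta^2)$. Combining this with (14) yields
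$$\|\bar P(\bar Z\otimes I)\|\le\eta:=\frac{c_2}{n\beta^3}.\tag{16}$$
We choose $K$ so large that $\eta\le c_2/K^3\le1/8$.

*Step 4: the phantom of the mean.* Apply $\tau$ to (16). Since $\operatorname{tr}\bar Z=1$, the Cayley–Hamilton theorem gives $(I-\bar Z)\bar Z=(\det\bar Z)I$. Hence $|\det\bar Z|\le\eta$.

The matrix $M=\tau(2\bar P-I)=I-2\bar Z$ satisfies $-\det M=1-4\det\bar Z$. This number lies within $1/2$ of $1$ at every point of $\mathbb K$. Thus Lemma 3 provides a phantom, and $\bar Zv_-=\frac12(1+\mu)v_-$ with $\operatorname{Re}\mu>0$. By (16),
$$\|\bar Py\|\le2\eta\|y\|\qquad\text{for }y\in v_-\otimes\mathbb C^n .\tag{17}$$

Let $x\in\mathcal S$ be a unit vector, and let $y$ be its orthogonal projection onto $v_-\otimes\mathbb C^n$. Then
$$1=\|\bar Px\|\le\|\bar P\|\,\|x-y\|+2\eta .$$
So the two subspaces are transversal, $P_0$ exists, and $\|P_0\|\le\|\bar P\|/(1-2\eta)\le3/\beta$. Furthermore,
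$$\|\bar P\|\le\int\frac{d\nu}{b}\le\frac1\beta+\frac2{\beta^2}\int|b-\beta|\,d\nu\le\frac1\beta\Big(1+\frac{4c_0}{\beta\sqrt n}\Big).$$
These bounds are uniform in $s$. Lemma 3 now gives
$$b_{\rm sc}(G)\ge\frac1{\|P_0\|_\infty}\ge\beta-\frac{2c_2}{n\beta^2}-\frac{4c_0}{\sqrt n}\ge\beta-c_3n^{-1/3}.$$
This proves (6).

Finally, $\bar PP_0=P_0$, so $\bar P-P_0=\bar P(I-P_0)$. By (17), its norm is at most $6\eta/\beta$. This proves (8), with $C=\max(K,c_3,6c_2)$. ∎

## Appendix B: Proof of Theorem V.1

If $x^{\mathsf T}Qx$ is a unit, then $Q$ vanishes nowhere. The unit also has constant sign on $[0,\infty]$. This proves necessity.

For sufficiency, work in the variable $\zeta$. By 2), after replacing $Q$ by $-Q$ if necessary, $Q(\zeta)$ has a positive eigenvalue at every $\zeta\in[-1,1]$. Write
$$Q=\begin{bmatrix}a&e\\e&c\end{bmatrix},\qquad\delta=e^2-ac .$$
Call $Q$ and $R^{\mathsf T}QR$ *equivalent* when $R\in GL_2(\mathcal A)$. By Corollary 3, it suffices to find an equivalent matrix whose entry $a$ is a unit. Recall that $\mathcal{RH}_\infty$ is a principal ideal domain. Every nowhere vanishing vector over it is a column of a matrix of determinant one.

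If $\delta\equiv0$, then $Q$ has a nowhere vanishing kernel vector. It is therefore equivalent to $\operatorname{diag}(a,0)$, and $a$ is a unit by 1). From now on assume $\delta\not\equiv0$.

*Step 1: we may assume that $a>0$ on $[-1,1]$, and that $a$ and $\delta$ have no common zero in the closed disc.*

For real $\zeta$, the set $\{x\in\mathbb R^2:x^{\mathsf T}Q(\zeta)x>0\}$ is either $\mathbb R^2\setminus\{0\}$ or the union of two opposite open convex cones. Divide $[-1,1]$ into finitely many intervals, on each of which one constant vector lies in this set. At each junction, change the sign of the next vector if necessary, and join the two vectors by a path in the set. This path stays in the set for nearby $\zeta$.

We obtain a continuous real vector $x(\zeta)$ with $x^{\mathsf T}Qx>0$. By the Weierstrass theorem, $x$ may be taken polynomial, of degree at most some $m_0\ge1$. The inequality is an open condition on its coefficients.

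At a nonreal point, evaluation maps these polynomial vectors onto $\mathbb C^2$. By 1), the value of $x^{\mathsf T}Qx$ at each of the finitely many nonreal zeros of $\delta$ in the closed disc is therefore a nonzero polynomial in the coefficients of $x$. So is the resultant of the two components of $x$. Choose $x$ so that none of these polynomials vanishes, and complete it to a matrix $R$ over $\mathcal{RH}_\infty$ with determinant one. Then $R^{\mathsf T}QR$ has the required properties.

*Step 2: moving a zero of $a$ out of the disc.* Suppose that $a$ has a zero $\zeta_0$ of multiplicity $m$ in the closed disc. It is not real, so we may take $\operatorname{Im}\zeta_0>0$. Choose $\rho>1$ such that $Q$ is holomorphic for $|\zeta|<\rho$. Write
$$a=\tilde a\,\pi_0,\qquad \pi_0=\big((\zeta-\zeta_0)(\zeta-\bar\zeta_0)\big)^m .$$
Choose a smooth path $\zeta_t$, $0\le t\le1$, in $\{|\zeta|<\rho,\ \operatorname{Im}\zeta>0\}$. Let it start at $\zeta_0$, avoid the zeros of $\tilde a\delta$, and end outside the closed unit disc. Define $\pi_t$ from $\zeta_t$ in the same way as $\pi_0$.

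Near $\zeta_0$, let $w$ be the branch of $\sqrt\delta$ with $w(\zeta_0)=e(\zeta_0)\ne0$. Since $(e-w)(e+w)=ac$, the function $e-w$ vanishes to order at least $m$ there. Continue $w$ along the path.

By Hermite interpolation at $\zeta_t$ and $\bar\zeta_t$, there is a unique real polynomial $r_t$ of degree less than $2m$ such that $e+\tilde ar_t-w$ vanishes to order at least $m$ at $\zeta_t$. It depends smoothly on $t$, and $r_0=0$. Put
$$a_t=\tilde a\pi_t,\qquad e_t=e+\tilde ar_t,\qquad c_t=\frac{\pi_0c+2er_t+\tilde ar_t^2}{\pi_t}.$$
The numerator of $c_t$ equals $(e_t^2-\delta)/\tilde a$, so it vanishes to order at least $m$ at $\zeta_t$ and $\bar\zeta_t$. Hence $c_t$ is real rational, holomorphic for $|\zeta|<\rho$, and smooth in $t$ by Cauchy's formula.

The resulting matrices $Q_t$ satisfy $Q_0=Q$ and $e_t^2-a_tc_t=\delta$. Each has both properties of Step 1. The entry $a_1$ has $2m$ fewer zeros in the closed disc than $a$.

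*Step 3: all the matrices $Q_t$ are equivalent.* Fix $t_0$. A common zero of $a_{t_0}$ and $e_{t_0}$ would be a zero of $\delta$, so these two functions are coprime in $\mathcal{RH}_\infty$. Take their Bézout coefficients and divide by the corresponding combination of $a_t$ and $e_t$. For $t$ near $t_0$, this gives real $\alpha_1,\alpha_2$ with
$$\alpha_1a_t+\alpha_2e_t=1.$$
They are continuous in $t$ and holomorphic on a fixed neighborhood of the closed disc.

With dots denoting derivatives in $t$, set
$$B_t=\frac12\begin{bmatrix}\alpha_1\dot a_t&2\alpha_1\dot e_t+\alpha_2\dot c_t\\ \alpha_2\dot a_t&-\alpha_1\dot a_t\end{bmatrix}.$$
Since $\delta$ does not depend on $t$, we have $2e_t\dot e_t=a_t\dot c_t+c_t\dot a_t$. This identity and the Bézout identity give, entry by entry,
$$\dot Q_t=B_t^{\mathsf T}Q_t+Q_tB_t .$$
Solve $\dot R_t=R_tB_t$ with $R_{t_0}=I$. Then $R_t\in GL_2(\mathcal A)$. The matrices $Q_t$ and $R_t^{\mathsf T}Q_{t_0}R_t$ solve the same linear initial value problem, so they are equal.

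The equivalence class of $Q_t$ is thus locally constant in $t$, and hence constant on $[0,1]$. Repeating Steps 2 and 3 finitely many times removes all zeros of $a$ from the closed disc. ∎
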